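# THE DEFICIENCY OF THE COUNT IN TRUNCATED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

A truncated empirical process retains those members of an iid sample of size $n$ that lie in a set $D$. For smooth finite-dimensional families and local alternatives, Falk (1998) characterized when the number $\tau(n)$ of retained observations is by itself a central sequence. We determine how much is lost by keeping only $\tau(n)$, for finite $n$ and uniformly over the whole parameter set. Suppose that the expected counts lie between $1$ and $n/2$ and that their square roots fill an interval of length at least one. Nothing is assumed about the conditional distributions on $D$. Then the Le Cam deficiency of $\tau(n)$ equals, up to absolute constants, a sum of three explicit terms. This order is already attained on three parameter values, whereas two need not suffice. Without the interval condition we still obtain a necessary and sufficient condition for the deficiency to tend to zero.

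For a Pareto tail above a threshold $t\to\infty$, with the shape ranging over a compact interval and smallest expected count $k\ge1$, the deficiency is of exact order $(\log t)^{-2}+k^{-1/2}(\log t)^{-1}$. Reconstructions that leave the count unchanged cannot beat the order $(\log t)^{-1}$.

*AMS subject classifications.* Primary 62B15; secondary 62F05, 62G32, 60G55.

*Key words and phrases.* Truncated empirical point process, deficiency, asymptotic sufficiency, central sequence, Hellinger distance, peaks over threshold.

## 0. Introduction

Let $X_1,\dots,X_n$ be iid random elements of a measurable space $(S,\mathscr D)$, whose distribution agrees on a set $D\in\mathscr D$ with a member of a family $\{P_\vartheta:\vartheta\in\Theta\}$. Only the observations $Y_1,\dots,Y_{\tau(n)}$ in $D$ are used. They form the truncated empirical process
$$N_n^D=\sum_{j=1}^{\tau(n)}\varepsilon_{Y_j},$$
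where $\varepsilon_y$ is the unit mass at $y$. The exceedances over a high threshold are the standard example. Put
$$p_\vartheta:=P_\vartheta(D),\qquad k_\vartheta:=np_\vartheta,\qquad Q_\vartheta:=P_\vartheta(\cdot\cap D)/p_\vartheta ,$$
and let $b_\vartheta(m)$, $m\in\mathbb Z$, be the weights of the binomial distribution $B(n,p_\vartheta)$. We use the following representation [Reiss (1993), Theorem 1.4.1].

**LEMMA 0.1.** *If $0<p_\vartheta<1$, then $N_n^D$ is distributed under $\vartheta$ as the point process formed by the first $\tau$ terms of an iid sequence with distribution $Q_\vartheta$, where $\tau$ is $B(n,p_\vartheta)$-distributed and independent of the sequence.*

By listing its points in random order, we may therefore identify $N_n^D$ with a random tuple having the distribution
$$\mathbf P_\vartheta:=\sum_{m=0}^n b_\vartheta(m)\,Q_\vartheta^m \tag{1}$$
on the disjoint union of the spaces $D^m$.

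Falk (1998) asked when the count $\tau(n)$ carries asymptotically all the information in $N_n^D$. In his Theorem 1.1 one has $\Theta\subset\mathbb R^d$, $p_0\to0$ and $k_0\to\infty$, and the densities on $D$ satisfy
$$f_\vartheta=f_0\bigl(1+\langle\vartheta,g\rangle+|\vartheta|^2h_\vartheta\bigr),\qquad \frac{\operatorname{Var}_0 g_i(Y_1)}{(E_0\,g_i(Y_1))^2}\to c_i,\quad 1\le i\le d. \tag{2}$$
Under further moment and decorrelation conditions he proved local asymptotic normality (LAN) at $0$. He showed that $\tau(n)$ alone is the central sequence exactly when all $c_i$ vanish.

That criterion needs a smooth finite-dimensional family, concerns shrinking neighborhoods of one point and gives no rate. The purpose of this paper is to remove these three limitations. We measure the loss of information by the deficiency of Le Cam (1964),
$$\Delta:=\inf_K\sup_{\vartheta\in\Theta}\|Kb_\vartheta-\mathbf P_\vartheta\| . \tag{3}$$
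Here $K$ runs through all Markov kernels from counts to tuples, $Kb_\vartheta=\sum_m b_\vartheta(m)K(\cdot\mid m)$, and $\|\cdot\|$ is the variation ($L_1$) norm. For a loss function with values in $[0,1]$, every procedure based on $N_n^D$ can be replaced by one based on $\tau(n)$, with an increase in risk bounded uniformly on $\Theta$ by any given number above $\Delta/2$.

Theorem 1.1 gives $\Delta$ up to absolute constants. It assumes only that $1\le k_\vartheta\le n/2$ and that the numbers $k_\vartheta^{1/2}$ fill an interval of length at least one. The set $\Theta$ needs no structure, and the $Q_\vartheta$ need not be dominated or depend continuously on $\vartheta$. Theorem 1.2 drops the interval condition, characterizes $\Delta\to0$ and relates this property to the central sequence. Our subject is the sufficiency of the count; we do not extend Falk's formula for the central sequence in the case $c_i>0$.

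The closest earlier result on rates is that of Falk (1995). He gave sharp bounds on a rate of asymptotic sufficiency of $\tau(n)$ for contiguous alternatives near generalized Pareto distributions. The analysis in Falk (1998) was continued for thinned processes by Falk and Liese (1998), for truncation models by Marohn (1999) and Falk and Marohn (2000), and for generalized Pareto processes by Aulbach and Falk (2012). Liese and Lorz (1999) gave necessary and sufficient conditions for LAN of Poisson processes. Sharp results on deficiencies exist in other problems, for example in Ray and Schmidt-Hieber (2018) and, for a statistic retained from shuffled histograms with finitely many hypotheses, in Shvets (2026). To our knowledge, the order of (3) has not been determined for general families.

Several ideas that we use are classical. The distinction between deficiency and the error of reconstructions that preserve the statistic goes back to Le Cam (1974). In Gaussian shifts, a small relative loss of Fisher information causes a deficiency of the same order; see Torgersen (1972). Lower bounds through sublinear functions are treated in Torgersen (1991). Building a kernel from a coupling under one reference parameter is due to Le Cam; Nussbaum (1996) uses such couplings together with the sample splitting that we borrow. The new element in our upper bound is a random shift of the count, whose effect is controlled by a convexity argument.

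Section 1 contains the two theorems and their proofs. Section 2 gives examples, and Section 3 returns to the families (2).

## 1. Main result

Put
$$x_\vartheta:=k_\vartheta^{1/2},\qquad m_\vartheta:=\lceil k_\vartheta\rceil,\qquad \eta_\vartheta:=\log\frac{p_\vartheta}{1-p_\vartheta}.$$
Our two conditions involve only the probabilities $p_\vartheta$:

(A) $\quad 1\le k_\vartheta\le n/2$ for all $\vartheta\in\Theta$;

(B) $\quad\{x_\vartheta:\vartheta\in\Theta\}$ is an interval of length at least $1$.

We call $\vartheta$ and $\vartheta'$ *neighbors*, and write $\vartheta\sim\vartheta'$, if $|x_\vartheta-x_{\vartheta'}|\le1$. Their expected counts then differ by a bounded number of standard deviations. We call $(\vartheta,\vartheta',\vartheta'',\lambda)$ *admissible* if
$$\vartheta'\sim\vartheta'',\qquad 0\le\lambda\le1,\qquad \eta_\vartheta=(1-\lambda)\eta_{\vartheta'}+\lambda\eta_{\vartheta''}.$$
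In that case $\vartheta$ is a neighbor of both $\vartheta'$ and $\vartheta''$. With the Hellinger distance given by $H^2(Q,R)=\int(\sqrt{dQ}-\sqrt{dR})^2$, define
$$\begin{aligned}
\alpha&:=\sup_{\vartheta\sim\vartheta'}\ \min\bigl\{1,\ k_\vartheta H^2(Q_\vartheta,Q_{\vartheta'})\bigr\},\\
\beta&:=\sup_{\vartheta\sim\vartheta'}\ k_\vartheta^{-1/2}\,\bigl\|Q_\vartheta^{m_\vartheta}-Q_{\vartheta'}^{m_\vartheta}\bigr\|,\\
\gamma&:=\sup_{\text{admissible}}\ \bigl\|Q_\vartheta^{m_\vartheta}-(1-\lambda)Q_{\vartheta'}^{m_\vartheta}-\lambda Q_{\vartheta''}^{m_\vartheta}\bigr\|.
\end{aligned}$$
Finally, let $\Delta^{(r)}$ be the supremum of the deficiencies (3) over all subsets of $\Theta$ with at most $r$ elements.

**THEOREM 1.1.** *There are absolute constants $0<c<C<\infty$ such that, for every $n$, every set $D$ and every family satisfying* (A) *and* (B),
$$c\,(\alpha+\beta+\gamma)\le\Delta^{(3)}\le\Delta\le C\,(\alpha+\beta+\gamma).$$

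In the next result the sample space, $D$, $\Theta$ and the family may all depend on $n$. Call two sequences $\vartheta_n,\vartheta_n'$ of parameters *close* if
$$\xi_n:=(k_{\vartheta_n'}-k_{\vartheta_n})/k_{\vartheta_n}^{1/2}$$
is bounded.

**THEOREM 1.2.** *Suppose that* (A) *holds for all large $n$. Then the following are equivalent:*

(i) *$\Delta\to0$ as $n\to\infty$;*

(ii) *$k_{\vartheta_n}H^2(Q_{\vartheta_n},Q_{\vartheta_n'})\to0$ for all close sequences.*

*If also $\inf_\vartheta k_\vartheta\to\infty$ and $\sup_\vartheta p_\vartheta\to0$, then they are equivalent to:*

(iii) *for all close sequences, under $\vartheta_n$,*
$$\log\frac{d\mathbf P_{\vartheta_n'}}{d\mathbf P_{\vartheta_n}}=\xi_n\,\frac{\tau(n)-k_{\vartheta_n}}{k_{\vartheta_n}^{1/2}}-\frac{\xi_n^2}{2}+o_P(1),$$
*where the density is that of the absolutely continuous part.*

**REMARK 1.3.** The term $\alpha$ measures the information in the $Y_j$ at the resolution of the count, and it takes the place of the constants $c_i$. The term $\beta$ arises because the count is an integer. The term $\gamma$ measures how far the distribution of the $Y_j$ is from being affine in $\eta_\vartheta$.

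By (4) below, $\beta$ and $\gamma$ are at most $(8\alpha)^{1/2}$. Under (A) and (B) we therefore have $c\alpha\le\Delta\le C\alpha^{1/2}$. The examples show that both extremes occur and that each of the three terms can dominate.

In dominated families, exact sufficiency can be checked on pairs of parameters [Halmos and Savage (1949)]. The inequality $\Delta\le C\Delta^{(3)}$ is a quantitative counterpart for the count. Example 2.2 shows that it fails for $\Delta^{(2)}$. Since the proofs use only the form (1), both theorems also apply to randomly thinned samples.

**PROOF OF THEOREM 1.1.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Conditions (A) and (B) force $n\ge8$. We use the elementary inequalities
$$\begin{gathered}H^2(Q,R)\le\|Q-R\|\le2H(Q,R),\\ \tfrac12\min\{1,mH^2(Q,R)\}\le H^2(Q^m,R^m)\le mH^2(Q,R).\end{gathered} \tag{4}$$
By (A), $\eta_\vartheta$ is an increasing function of $x=x_\vartheta$ with
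$$2/x\le d\eta/dx\le4/x. \tag{5}$$

(i) *The lower bound.* This part uses only (A) and $n\ge8$. Let $I_\vartheta$ be the set of integers $m$ with $m_\vartheta\le m<m_\vartheta+x_\vartheta$. It has at least $x_\vartheta$ elements.

**Fact 1.** *If $|x_\vartheta-x_{\vartheta'}|\le M$ and $m\in I_\vartheta$, then $c_M\le x_\vartheta b_{\vartheta'}(m)\le C$, where $c_M>0$ depends only on $M$.*

Indeed, $1\le m\le7n/8$ and $0\le m^{1/2}-x_\vartheta\le1$. By Stirling's formula, $b_{\vartheta'}(m)$ lies between constant multiples of $m^{-1/2}e^{-n\mathcal K}$, where $\mathcal K$ is the Kullback–Leibler divergence of $B(1,m/n)$ from $B(1,p_{\vartheta'})$. Bounding it by the $\chi^2$-divergence gives
$$0\le n\mathcal K\le2(m-k_{\vartheta'})^2/k_{\vartheta'}\le2(M+1)^2(M+3)^2 .$$

**Fact 2.** *Let $\vartheta_1,\dots,\vartheta_r\in\Theta$ with $r\le3$, and let $q_{i,m}$ be densities of $Q_{\vartheta_i}^m$ with respect to a common measure. Let $\Phi:[0,\infty)^r\to\mathbb R$ be convex and positively homogeneous, with Lipschitz constant $A$ for the $\ell_1$ norm. Then the numbers*
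$$\Gamma(m):=\int\Phi\bigl((b_{\vartheta_i}(m)q_{i,m})_{i\le r}\bigr)-\Phi\bigl((b_{\vartheta_i}(m))_{i\le r}\bigr)$$
*are nonnegative, and $\sum_m\Gamma(m)\le3A\Delta^{(3)}$.*

Nonnegativity is Jensen's inequality. For any kernel $K$, sublinearity shows that the integral of $\Phi$ applied to the densities of the $Kb_{\vartheta_i}$ is at most $\sum_m\Phi((b_{\vartheta_i}(m))_i)$. Replacing $Kb_{\vartheta_i}$ by $\mathbf P_{\vartheta_i}$ changes that integral by at most $A\sum_i\|Kb_{\vartheta_i}-\mathbf P_{\vartheta_i}\|$. This proves Fact 2.

We apply it to three functions, writing $b,b',b''$ for $b_\vartheta,b_{\vartheta'},b_{\vartheta''}$. First take $\Phi(u,u')=-uu'/(u+u')$. Suppressing the argument $m$, we have
$$\Gamma=\frac{(bb')^2}{(b+b')^2}\int\frac{(q-q')^2}{bq+b'q'}\ \ge\ \frac{(bb')^2}{(b+b')^3}\,H^2(Q_\vartheta^m,Q_{\vartheta'}^m).$$
Summing over $I_\vartheta$, we get from Fact 1 and (4), with a new $c_M>0$,
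$$\Delta^{(3)}\ge c_M\min\{1,k_\vartheta H^2(Q_\vartheta,Q_{\vartheta'})\}\qquad\text{if }|x_\vartheta-x_{\vartheta'}|\le M. \tag{6}$$
In particular, $\Delta^{(3)}\ge c\alpha$.

Next, for $\vartheta\sim\vartheta'$ take $\Phi(u,u')=(u-u'b(m_\vartheta)/b'(m_\vartheta))_+$. Then $A\le C$ and
$$\Gamma(m_\vartheta)=\tfrac12b(m_\vartheta)\|Q_\vartheta^{m_\vartheta}-Q_{\vartheta'}^{m_\vartheta}\|.$$
Hence $\Delta^{(3)}\ge c\beta$.

Finally, for admissible $(\vartheta,\vartheta',\vartheta'',\lambda)$ take
$$\Phi(u,u',u'')=\max_{m\in I_\vartheta}\Bigl(u-(1-\lambda)\frac{b(m)}{b'(m)}u'-\lambda\frac{b(m)}{b''(m)}u''\Bigr)_+ .$$
Again $A\le C$ by Fact 1. At $(b(j),b'(j),b''(j))$, $0\le j\le n$, the expression in parentheses is a positive multiple of
$$e^{\eta_\vartheta(j-m)}-(1-\lambda)e^{\eta_{\vartheta'}(j-m)}-\lambda e^{\eta_{\vartheta''}(j-m)},$$
which is nonpositive by convexity. So $\Phi$ vanishes at these points, and for $m\in I_\vartheta$,
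$$\Gamma(m)\ge\tfrac12b(m)\,\|Q_\vartheta^m-(1-\lambda)Q_{\vartheta'}^m-\lambda Q_{\vartheta''}^m\|.$$
This norm is nondecreasing in $m$, because taking marginals contracts it. Summing over $I_\vartheta$ gives $\Delta^{(3)}\ge c\gamma$. The lower bound is proved.

(ii) *Linearization.* Put $\omega:=\alpha+\beta+\gamma$. Since $\Delta\le2$, we may assume $\omega<1$. Then
$$H^2(Q_\vartheta,Q_{\vartheta'})\le\omega/k_\vartheta\qquad\text{if }\vartheta\sim\vartheta'. \tag{7}$$
Given a probability measure $R$ and a function $s$ with $R$-mean zero, write $W_m(s):=\sum_{j\le m}s(Y_j)$, and let $E$ refer to iid $Y_j$ with distribution $R$. The sequence $E|W_m(s)|$ is nondecreasing and subadditive. Hence
$$E|W_m(s)|\le(1+m/l)\,E|W_l(s)|,\qquad m\ge0,\ l\ge1. \tag{8}$$

**Fact 3.** *If $dQ/dR=1+s$, then $\|Q^m-(1+W_m(s))R^m\|\le3mEs^2$.*

Put $y=mEs^2$. If $y\le1$, orthogonality gives
$$E\Bigl(\prod_{j\le m}(1+s(Y_j))-1-W_m(s)\Bigr)^2=(1+Es^2)^m-1-y\le y^2 .$$
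If $y>1$, the norm is at most $2+y^{1/2}\le3y$.

**Fact 4.** *For arbitrary probability measures $Q$ and $R$ there is a function $s$ with $Es=0$, $|s|\le2$ and $Es^2\le6H^2(Q,R)$, such that for all $m$,*
$$\|Q^m-(1+W_m(s))R^m\|\le42\,mH^2(Q,R).$$

Let $q,r$ be densities of $Q,R$. Put $s_0=\min(q/r-1,1)$ on $\{r>0\}$ and $s_0=0$ elsewhere. Pointwise,
$$s_0^2r\le6(\sqrt q-\sqrt r)^2,\qquad q-(1+s_0)r=(q-2r)_+\le12(\sqrt q-\sqrt r)^2 .$$
Thus $0\le-Es_0\le\min\{1,12H^2(Q,R)\}$. With $s=s_0-Es_0$, the measure $\tilde Q=(1+s)R$ is a probability measure, and $\|Q^m-\tilde Q^m\|\le m\|Q-\tilde Q\|\le24mH^2(Q,R)$. Now apply Fact 3 to $\tilde Q$.

**Fact 5.** *For admissible $(\vartheta,\vartheta',\vartheta'',\lambda)$ and all $m\ge0$,*
$$\|Q_\vartheta^m-(1-\lambda)Q_{\vartheta'}^m-\lambda Q_{\vartheta''}^m\|\le C\omega(1+m/k_\vartheta).$$

Apply Fact 4 with $R=Q_\vartheta$ to $Q_{\vartheta'}$ and $Q_{\vartheta''}$, obtaining $s'$ and $s''$. By (7), the norm differs from $E|W_m((1-\lambda)s'+\lambda s'')|$ by at most $42\omega m/k_\vartheta$. For $m=m_\vartheta$ this expectation is therefore at most $85\omega$, and (8) gives the claim.

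(iii) *A kernel attached to one parameter.* Fix $\vartheta_0\in\Theta$ and an integer $n'\in[n/3,n]$. In this part $b_\vartheta$ and $\mathbf P_\vartheta$ refer to the sample size $n'$, while $k_\vartheta$ and $x_\vartheta$ keep their meaning. We construct a kernel $K=K_{\vartheta_0}$ such that, for all $\vartheta\in\Theta$,
$$\|Kb_\vartheta-\mathbf P_\vartheta\|\le\Psi\omega,\qquad \Psi=C\exp(CT^{3/2}),\quad T:=1+|x_\vartheta-x_{\vartheta_0}|. \tag{9}$$
The absolute constants in $\Psi$ may also change from line to line.

By (B) there is a neighbor $\vartheta_1$ of $\vartheta_0$ with $|x_{\vartheta_1}-x_{\vartheta_0}|\ge1/3$. We abbreviate the subscripts $\vartheta_0,\vartheta_1$ to $0,1$ and put $k=k_0$. Since $x_0/2\le x_1\le2x_0$, (5) shows that $\zeta_1:=\eta_1-\eta_0$ satisfies
$$\tfrac13k^{-1/2}\le|\zeta_1|\le8k^{-1/2}.$$
Let $s$ be given by Fact 4 for $Q=Q_1$ and $R=Q_0$. Put $W_m=W_m(s)$ and $V_m=W_m/\zeta_1$. By (7), (8) and the definition of $\beta$,
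$$Es^2\le6\omega/k,\qquad E|W_m|\le C\omega k^{1/2}(1+m/k),\qquad |V_m|\le3k^{1/2}|W_m|. \tag{10}$$

Let $Y=(Y_1,\dots,Y_\tau)$ have the distribution $\mathbf P_0$. Given $Y$, let $J$ take one of the values $\lfloor V_\tau\rfloor$ and $\lfloor V_\tau\rfloor+1$, with conditional mean $V_\tau$. Denote by $\tilde b$ the weights of $\tau+J$; they have finite support because $s$ is bounded. Define
$$K(\cdot\mid l):=\mathscr L(Y\mid\tau+J=l)$$
if $\tilde b(l)>0$, and define it arbitrarily otherwise. This kernel does not depend on $\vartheta$.

Now fix $\vartheta$, and put $\zeta=\eta_\vartheta-\eta_0$ and $t=\zeta/\zeta_1$, so that $\zeta V_m=tW_m$. By (A) we have $x_0/T\le x_\vartheta\le Tx_0$. Hence, by (5),
$$|\zeta|\le4\Bigl|\log\frac{x_\vartheta}{x_0}\Bigr|\le\frac{4|x_\vartheta-x_0|}{(x_\vartheta x_0)^{1/2}}\le\frac{4T^{3/2}}{k^{1/2}},\qquad |t|\le12T^{3/2}. \tag{11}$$
Thus $\Psi$ absorbs powers of $T$, $e^{|\zeta|}$ and $e^{|t|}$.

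For $l\in\mathbb Z$ put $\Lambda(l):=((1-p_\vartheta)/(1-p_0))^{n'}e^{\zeta l}$, so that $b_\vartheta=\Lambda b_0$. With $r_m:=E(e^{\zeta J}\mid\tau=m,Y_1,\dots,Y_m)$, the definition of $K$ gives
$$\sum_l\Lambda(l)\tilde b(l)K(\cdot\mid l)=E\bigl(\Lambda(\tau+J)1_{\{Y\in\cdot\}}\bigr)=\sum_mb_\vartheta(m)\,r_mQ_0^m .$$
Consequently,
$$\|Kb_\vartheta-\mathbf P_\vartheta\|\le\sum_mb_\vartheta(m)\|r_mQ_0^m-Q_\vartheta^m\|+\sum_l\Lambda(l)|\tilde b(l)-b_0(l)|=:S_1+S_2 . \tag{12}$$

To bound these sums we use the weight $w(m):=\exp(m/(kT^2))$. It satisfies $1+m/k\le T^2w(m)$ and $w(m+1)\le e\,w(m)$ for $m\ge0$. For any binomial variable $\tau^*$ with mean at most $2kT^2$,
$$Ew(\tau^*)^2\le\exp\bigl(2kT^2(e^{2/(kT^2)}-1)\bigr)\le C. \tag{13}$$

**Fact 6.** $\ \|Q_\vartheta^m-(1+tW_m)Q_0^m\|\le\Psi\omega\,w(m)$ *for all $m\ge0$.*

Let $I$ be the smallest interval containing $\eta_0$, $\eta_1$ and $\eta_\vartheta$. Its length is at most $12T^{3/2}k^{-1/2}$. Every $\vartheta'$ with $\eta_{\vartheta'}\in I$ satisfies $x_0/(2T)\le x_{\vartheta'}\le2Tx_0$. Divide $I$ into $h=\lceil24T^{5/2}\rceil$ cells of equal length, and use (B) to choose a parameter for each of the $h+1$ nodes. By (5), parameters whose $\eta$-values lie in the union of two adjacent cells are neighbors.

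By Fact 5, the second differences of the measures $Q_{\vartheta'}^m$ along the nodes have norm at most $d_m:=C\omega T^2(1+m/k)$. Let $\mathcal A$ be the affine, signed-measure-valued function of $\eta$ that agrees with these measures at the first two nodes. Summing twice shows that they differ from $\mathcal A$ by at most $h^2d_m$ at every node. One more application of Fact 5, inside a cell, gives
$$\|Q_{\vartheta'}^m-\mathcal A(\eta_{\vartheta'})\|\le(h^2+1)d_m\qquad\text{whenever }\eta_{\vartheta'}\in I.$$
Since $\mathcal A(\eta_\vartheta)=(1-t)\mathcal A(\eta_0)+t\mathcal A(\eta_1)$, we obtain
$$\|Q_\vartheta^m-(1-t)Q_0^m-tQ_1^m\|\le2(1+|t|)(h^2+1)d_m .$$
Replacing $Q_1^m$ by $(1+W_m)Q_0^m$ costs at most $42|t|\omega m/k$. This proves Fact 6.

We turn to the rounding. Define the nonnegative convex functions
$$\pi_0(v)=|v|/2,\qquad \pi_j(v)=(v-j)_+\ \ (j\ge1),\qquad \pi_j(v)=(j-v)_+\ \ (j\le-1),$$
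and write $\nabla^2f(j)=f(j+1)-2f(j)+f(j-1)$. For every $f:\mathbb Z\to\mathbb R$,
$$E(f(J)\mid Y)=f(0)+\frac{f(1)-f(-1)}2\,V_\tau+\sum_j\nabla^2f(j)\,\pi_j(V_\tau), \tag{14}$$
because both sides equal the piecewise linear interpolation of $f$ at $V_\tau$. Put
$$\psi(v):=\sum_je^{\zeta j}\pi_j(v),\qquad G_j(m):=E\pi_j(V_m),\qquad a_m:=E\psi(V_m),$$
with $G_j(m)=a_m=0$ for $m\le0$. Since $V_m$ is a martingale, each $G_j$ is nondecreasing.

Set $u=2|t|+1$ and $z=3u^2e^{2u}\omega$, so that $zT^2\le\Psi\omega$. If $zT^2>1$, then (9) holds because its left-hand side is at most 2. We therefore assume $zT^2\le1$.

**Fact 7.** *For all $m\ge0$,*
$$a_m\le\Psi\omega k\,w(m),\qquad 0\le a_m-a_{m-1}\le\Psi\omega\,\frac{k\,w(m)}{m+1}.$$

The function $\pi_j(v)$ vanishes unless $|j|\le|v|$, and $\sum_j\pi_j(v)\le(v^2+|v|)/2$. So $\psi(v)\le\frac12(v^2+|v|)e^{|\zeta v|}$. Using $e^y\le1+ye^y$ and (10), we get
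$$\psi(2V_m)\le3k^{1/2}|W_m|+(18+6|t|)\,k\,W_m^2e^{2|tW_m|}.$$
For $y,y'\ge0$ we have $\cosh(y+y')-1\ge(\cosh y)(\cosh y'-1)$. It follows that
$$W_m^2e^{2|tW_m|}\le4(\cosh(uW_m)-1).$$
Since $|s|\le2$ and $Es=0$, we have $Ee^{\pm us}\le1+\frac12u^2e^{2u}Es^2\le e^{z/k}$. Thus
$$E\bigl(W_m^2e^{2|tW_m|}\bigr)\le4(e^{zm/k}-1)\le4zT^2w(m),$$
where the last step uses convexity and $zT^2\le1$. Together with (10), this yields
$$E\psi(2V_m)\le\Psi\omega k\,w(m). \tag{15}$$
The first claim follows, as $\psi(v)\le\psi(2v)$.

For the second, let $m\ge1$. Convexity and nonnegativity of $\psi$ give
$$\psi(v)\le\psi\Bigl(\frac{m-1}mv\Bigr)+\frac{\psi(2v)}{m+1},\qquad\text{since}\quad v=\frac m{m+1}\cdot\frac{m-1}mv+\frac{2v}{m+1}.$$
By exchangeability, $E(V_{m-1}\mid V_m)=\frac{m-1}mV_m$. Jensen's inequality then gives $E\psi(\frac{m-1}mV_m)\le a_{m-1}$. Hence $a_m-a_{m-1}\le E\psi(2V_m)/(m+1)$, and (15) completes the proof of Fact 7.

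**Fact 8.** $\ S_1\le\Psi\omega$.

By (14) with $f(j)=e^{\zeta j}$,
$$r_m=1+tW_m+(\sinh\zeta-\zeta)V_m+(2\cosh\zeta-2)\psi(V_m).$$
By (11), the last two coefficients are at most $\zeta^2e^{|\zeta|}\le\Psi/k$ in absolute value. As $|v|\le2\psi(v)$, Fact 7 gives $E|r_m-1-tW_m|\le\Psi\omega w(m)$. Now use Fact 6 and (13).

**Fact 9.** $\ S_2\le\Psi\omega$.

From (14) and $EV_m=0$ we obtain, for every $f$,
$$Ef(\tau+J)-Ef(\tau)=\sum_j\sum_mb_0(m)G_j(m)\nabla^2f(m+j).$$
All sums are finite, and summation by parts gives
$$\tilde b(l)-b_0(l)=\sum_j\nabla^2(b_0G_j)(l-j).$$
We have
$$\begin{aligned}\nabla^2(b_0G_j)(m)={}&G_j(m)\nabla^2b_0(m)+b_0(m+1)\bigl(G_j(m+1)-G_j(m)\bigr)\\&-b_0(m-1)\bigl(G_j(m)-G_j(m-1)\bigr).\end{aligned}$$
Take absolute values, multiply by $\Lambda(m+j)=\Lambda(m)e^{\zeta j}$ and sum over $j$ and $m$. Because every $G_j$ is nonnegative and nondecreasing, the result is
$$S_2\le\sum_m\Lambda(m)a_m|\nabla^2b_0(m)|+e^{-\zeta}E_\vartheta(a_\tau-a_{\tau-1})+e^{\zeta}E_\vartheta(a_{\tau+1}-a_\tau), \tag{16}$$
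where $\tau$ has the weights $b_\vartheta$ under $E_\vartheta$. Now
$$E_\vartheta\frac1{(\tau+1)^2}\le E_\vartheta\frac2{(\tau+1)(\tau+2)}\le\frac2{(n'p_\vartheta)^2}\le\frac{18T^4}{k^2}.$$
By Fact 7, (13) and the Cauchy–Schwarz inequality, the last two terms of (16) are therefore at most $\Psi\omega$.

For the first term, let $b_\vartheta^*$ be the weights of $B(n'+2,p_\vartheta)$, and put $y=m+1-(n'+2)p_0$. Differentiating $b_0^*(m+1)$ twice with respect to $p_0$ gives the identity
$$\nabla^2b_0(m)=b_0^*(m+1)\,\frac{y^2-(1-2p_0)y-(n'+2)p_0(1-p_0)}{(n'+1)(n'+2)p_0^2(1-p_0)^2}.$$
Hence $|\nabla^2b_0(m)|\le Ck^{-2}(y^2+k)b_0^*(m+1)$. Moreover,
$$\Lambda(m)b_0^*(m+1)=\frac{p_0(1-p_0)}{p_\vartheta(1-p_\vartheta)}\,b_\vartheta^*(m+1)\le2T^2b_\vartheta^*(m+1),$$
and
$$\sum_my^4\,b_\vartheta^*(m+1)\le C\bigl(k_\vartheta^2+(k_\vartheta-k)^4\bigr)\le CT^8k^2 .$$
By Fact 7, (13) and the Cauchy–Schwarz inequality, the first term of (16) is at most
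$$\Psi\omega k^{-1}\sum_mw(m)(y^2+k)\,b_\vartheta^*(m+1)\le\Psi\omega .$$
This proves Fact 9. With (12) and Fact 8, it also proves (9).

(iv) *One kernel for all parameters.* Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$; both are at least $n/3$. Let $\tau_1,\tau_2$ be the counts in the two corresponding parts of the sample. Their conditional distribution given $\tau(n)$ does not depend on $\vartheta$, so they can be generated from $\tau(n)$.

For $i=1,2$ and each $m$, choose $\hat\vartheta_i(m)\in\Theta$ minimizing $|x_\vartheta-(nm/n_i)^{1/2}|$ up to an error of at most 1. For every $\vartheta$,
$$|x_{\hat\vartheta_i(\tau_i)}-x_\vartheta|\le1+2\sqrt3\,\bigl|\tau_i^{1/2}-(n_ip_\vartheta)^{1/2}\bigr|.$$
Every binomial variable $\tau$ satisfies
$$P\bigl(|\tau^{1/2}-(E\tau)^{1/2}|\ge y\bigr)\le2e^{-y^2},\qquad y>0 \tag{17}$$
[Okamoto (1958)]. This also follows from Chernoff's bound, since the Kullback–Leibler divergence dominates $H^2$. Therefore the factor $\Psi$ in (9), evaluated at $\vartheta_0=\hat\vartheta_i(\tau_i)$, has expectation at most $C$ under $\vartheta$.

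First apply $K_{\hat\vartheta_1(\tau_1)}$, with $n'=n_2$, to $\tau_2$. As $\tau_1$ and $\tau_2$ are independent, the joint distribution of $\tau_1$ and the output is within $C\omega$ of that of $\tau_1$ and the true tuple from the second part of the sample.

Next apply $K_{\hat\vartheta_2(m)}$, with $n'=n_1$, to $\tau_1$, where $m$ is the length of the second tuple. If the input has its true distribution, this step has error at most $C\omega$ by the same argument. Kernels contract the variation norm, so the two errors add. Concatenating the two tuples gives a distribution within $C\omega$ of (1), uniformly in $\vartheta$. Hence $\Delta\le C\omega$. □

**PROOF OF THEOREM 1.2.** Under (A), $\xi_n$ is bounded if and only if $x_{\vartheta_n'}-x_{\vartheta_n}$ is bounded. So (ii) says that, for every $M$,
$$\alpha_n(M):=\sup\{k_\vartheta H^2(Q_\vartheta,Q_{\vartheta'}):|x_\vartheta-x_{\vartheta'}|\le M\}\to0 .$$
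By (6), (i) implies (ii).

Conversely, let $\hat\vartheta(m)$ minimize $|x_\vartheta-m^{1/2}|$ up to an error of at most 1, and take $K(\cdot\mid m)=Q_{\hat\vartheta(m)}^m$. Then $|x_{\hat\vartheta(m)}-x_\vartheta|\le2|m^{1/2}-x_\vartheta|+1$. By (4), (17) and $E_\vartheta\tau(n)^{1/2}\le x_\vartheta$,
$$\Delta\le4e^{-y^2}+2\alpha_n(2y+1)^{1/2}\qquad\text{for all }y>0 .$$
Thus (ii) implies (i).

For (iii), drop the index $n$ from the parameters. The log-likelihood ratio is
$$\tau(n)\log\frac{p_{\vartheta'}}{p_\vartheta}+(n-\tau(n))\log\frac{1-p_{\vartheta'}}{1-p_\vartheta}+U_n,\qquad U_n:=\sum_{j\le\tau(n)}\log\frac{dQ_{\vartheta'}}{dQ_\vartheta}(Y_j).$$
We have $p_{\vartheta'}/p_\vartheta=1+\xi_nk_\vartheta^{-1/2}$ and $\tau(n)=k_\vartheta+O_P(k_\vartheta^{1/2})$. A Taylor expansion, as in equation (9) of Falk (1998), shows that the first two terms equal the right-hand side of (iii). So (iii) means that $U_n\to0$ in probability. Since $E_\vartheta e^{U_n}\le1$, this is equivalent to
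$$2E_\vartheta(1-e^{U_n})_+=\sum_mb_\vartheta(m)\|Q_{\vartheta'}^m-Q_\vartheta^m\|\to0 .$$
By (4), and because $\tau(n)/k_\vartheta\to1$ in probability, the last statement is equivalent to $k_\vartheta H^2(Q_\vartheta,Q_{\vartheta'})\to0$. □

## 2. Examples

We write $A_n\asymp B_n$ if $A_n=O(B_n)$ and $B_n=O(A_n)$. From now on constants may depend on the fixed features of an example. The three terms are evaluated with Fact 3, the bound $H^2((1+s)R,R)\le Es^2$ and the inequalities
$$\Bigl(3+\frac{Es^4}{m(Es^2)^2}\Bigr)^{-1/2}\le\frac{E|W_m(s)|}{(mEs^2)^{1/2}}\le1 . \tag{18}$$
The left one follows from Hölder's inequality $(EW^2)^3\le(E|W|)^2EW^4$. We also use that, by (4), $\alpha\ge\frac18\|Q_\vartheta^{m_\vartheta}-Q_{\vartheta'}^{m_\vartheta}\|^2$ for neighbors.

**EXAMPLE 2.1** (Pareto tail with shape parameter). Suppose that $P_\vartheta([y,\infty))=y^{-\vartheta}$ for $y\ge y_0$. Let $\Theta=[\underline\vartheta,\overline\vartheta]$ with fixed $0<\underline\vartheta<\overline\vartheta$, and let $D=[t_n,\infty)$. Assume that
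$$\ell:=\log t_n\to\infty,\qquad k:=nt_n^{-\overline\vartheta}\ge1 .$$
Then (A) and (B) hold for large $n$, and we claim that
$$\Delta\asymp\frac1{\ell^2}+\frac1{\ell\,k^{1/2}} . \tag{19}$$

Since $x_\vartheta=n^{1/2}e^{-\vartheta\ell/2}$, the number $\delta':=\vartheta'/\vartheta-1$ is $O(1/(\ell x_\vartheta))$ for neighbors. Under $Q_\vartheta$ the variable $Z=\vartheta\log(Y_1/t_n)$ is standard exponential, and
$$dQ_{\vartheta'}/dQ_\vartheta=(1+\delta')e^{-\delta'Z}=1+\delta'(1-Z)+O(\delta'^2), \tag{20}$$
where the remainder is centered and is measured in $L_2(Q_\vartheta)$. For $m=m_\vartheta$, Fact 3 gives
$$\|Q_{\vartheta'}^m-(1+\delta'W_m(1-Z))Q_\vartheta^m\|=O(\ell^{-2}).$$
By (18), $\|Q_{\vartheta'}^m-Q_\vartheta^m\|=O(1/\ell)$. This order is attained by the neighbors $\vartheta=\overline\vartheta$ and $\vartheta'=\overline\vartheta-1/(\ell k^{1/2})$. Hence $\alpha\asymp\ell^{-2}$ and $\beta\asymp\ell^{-1}k^{-1/2}$.

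We have $|d\eta_\vartheta/d\vartheta|\ge\ell$ and $|d^2\eta_\vartheta/d\vartheta^2|\le2\ell^2$. For admissible parameters, with $\delta''=\vartheta''/\vartheta-1$, Taylor's formula therefore gives $(1-\lambda)\delta'+\lambda\delta''=O(1/(\ell k_\vartheta))$. So $\gamma=O(\alpha+\beta)$, and (19) follows from Theorem 1.1.

The count is thus asymptotically sufficient on the whole fixed interval $\Theta$, even if $k$ stays bounded. The term $\alpha$ dominates if $k/\ell^2\to\infty$, and $\beta$ is the leading term if $k/\ell^2\to0$.

When $k\to\infty$, the rate (19) requires a kernel that changes the count. Indeed, suppose that $K(\cdot\mid m)$ is concentrated on $D^m$ for every $m$. The sum of its errors at the two neighbors above is at least
$$\sum_m\min\{b_\vartheta(m),b_{\vartheta'}(m)\}\,\|Q_\vartheta^m-Q_{\vartheta'}^m\|,$$
and by Fact 1 this is at least a constant multiple of $1/\ell$.

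**EXAMPLE 2.2** (A nonsmooth family; two points do not suffice). Let $D=\{-1,1\}$ and $\Theta=[-2,2]$. Suppose that $k=k_0\to\infty$, $p_0\to0$ and $0<\delta=\delta_n\to0$. Put
$$\eta_\vartheta=\eta_0+\vartheta k^{-1/2},\qquad Q_\vartheta(\{y\})=\tfrac12\bigl(1+\delta k^{-1/2}\varphi(\vartheta)y\bigr),$$
where $|\varphi|\le6$. Then $x_\vartheta=k^{1/2}+\vartheta/2+o(1)$ uniformly, so (A) and (B) hold for large $n$. Apply Fact 3 and (18) with $R$ uniform on $D$. Uniformly in $\varphi$, they give $\alpha=O(\delta^2)$ and $\beta=O(\delta k^{-1/2})$. They also show that, up to an error $O(\delta^2)$, the norm defining $\gamma$ is of exact order
$$\delta\,|\varphi(\vartheta)-(1-\lambda)\varphi(\vartheta')-\lambda\varphi(\vartheta'')| .$$

Take $\varphi(\vartheta)=|\vartheta|$, for which no expansion (2) with bounded remainder exists at $0$. The parameters $0$, $-1/2$ and $1/2$ show that $\Delta\asymp\gamma\asymp\delta$. On the other hand, any two members of this family also belong to a family of the same form with an affine $\varphi$ of slope at most 1 in absolute value. For that family $\gamma=O(\delta^2)$, and Theorem 1.1 yields
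$$\Delta^{(2)}=O(\delta^2+\delta k^{-1/2})=o(\Delta).$$

## 3. Smooth families and local alternatives

We return to the expansion of the densities in (2), with $d$ fixed, $p_0\to0$ and $k=k_0\to\infty$. Let $E$ refer to $Q_0$, and suppose that $Eg_i^2<\infty$ and $Eg_i\ne0$. The alternatives in Falk (1998) are
$$\vartheta(\xi)=\bigl(\xi_i/(k^{1/2}Eg_i)\bigr)_{i\le d}.$$
We use $\xi\in[-2,2]^d$ as the parameter. Put $\bar\xi=\sum_i\xi_i$ and $u_i=g_i/Eg_i-1$. Split the remainder $k^{1/2}|\vartheta(\xi)|^2h_{\vartheta(\xi)}$ into its mean $\mu_\xi$ and its centered part $v_\xi$. On $D$ we then have
$$dP_\xi/dP_0=1+k^{-1/2}\bigl(\bar\xi+\langle\xi,u\rangle+\mu_\xi+v_\xi\bigr). \tag{21}$$
Define
$$\sigma^2=\max_iEu_i^2,\qquad\rho^2=\max_{i,j}E(u_i-u_j)^2,\qquad\mu=\sup_\xi|\mu_\xi|,\qquad\nu^2=\sup_\xi Ev_\xi^2 .$$
Note that $Eu_i^2$ is the quantity whose limit is $c_i$, and that $\rho=0$ if $d=1$.

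We assume that $\mu+\nu\to0$. By the Cauchy–Schwarz inequality, this follows from Falk's condition (7) when his bound on $\int_Dh_\vartheta^4\,dP_0$ holds uniformly in $\xi$. Part (i) of the next result recovers his criterion, the fourth moment condition being his condition (6). Part (ii) gives the rate.

**COROLLARY 3.1.** *Assume the above setting, with $\mu+\nu\to0$.*

(i) *If $\sigma\to0$, then $\Delta\to0$. If $Eu_i^2\to c_i\in(0,\infty)$ and $Eu_i^4/k\to0$ for some $i$, then $\liminf\Delta>0$.*

(ii) *Suppose that $\sigma\to0$, that $\xi\mapsto p_\xi$ is continuous, that $\nu+\sigma\mu=O(\sigma^2+\sigma k^{-1/2})$, and that $Ef^4=O(k(Ef^2)^2)$ for each of the functions $f=u_i$ and $f=u_i-u_j$. Then*
$$\Delta\asymp\sigma^2+\sigma k^{-1/2}+\rho .$$

**PROOF.** By (21), $k_\xi=k+k^{1/2}(\bar\xi+\mu_\xi)$, and so $x_\xi=k^{1/2}+\bar\xi/2+o(1)$ uniformly. Thus (A) holds for large $n$, and each vector $\pm e_i$, with $e_i$ a unit coordinate vector, is a neighbor of $0$. Furthermore,
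$$dQ_\xi/dQ_0=1+s_\xi,\qquad s_\xi=k^{1/2}(\langle\xi,u\rangle+v_\xi)/k_\xi .$$
Hence $kH^2(Q_\xi,Q_0)=O((\sigma+\nu)^2)$ uniformly, and Theorem 1.2 gives the first claim of (i).

For the second claim, $s=s_{e_i}$ satisfies $E(k^{1/2}s-u_i)^2\to0$. The fourth moment condition then implies $kE(s^21_{\{|s|>y\}})\to0$ for every $y>0$. Therefore
$$kH^2(Q_{e_i},Q_0)=kE\frac{s^2}{(1+\sqrt{1+s})^2}\to\frac{c_i}4,$$
and (6) applies.

In (ii), continuity gives (B). Put $\kappa=\sigma^2+\sigma k^{-1/2}=o(\sigma)$. By Fact 3, uniformly in $\xi$ and $k/2\le m\le2k$,
$$\bigl\|Q_\xi^m-\bigl(1+k^{-1/2}W_m(\langle\xi,u\rangle)\bigr)Q_0^m\bigr\|=O(\kappa). \tag{22}$$
With (18), and the pairs $0,e_i$ for the lower bounds, we obtain $\alpha\asymp\sigma^2$ and $\beta\asymp\sigma k^{-1/2}$.

It remains to treat $\gamma$. We have
$$(1-p_0)k^{1/2}(\eta_\xi-\eta_0)=\bar\xi+O(\mu+k^{-1/2}).$$
For admissible $(\xi,\xi',\xi'',\lambda)$, the vector $z=\xi-(1-\lambda)\xi'-\lambda\xi''$ therefore satisfies $\bar z=O(\mu+k^{-1/2})$. Since $\langle z,u\rangle=\bar zu_1+\sum_iz_i(u_i-u_1)$, (22) and (18) give $\gamma=O(\rho+\kappa)$.

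If $d\ge2$, choose $i\ne j$ attaining $\rho$, and take $\xi=e_i-e_j$, $\xi'=0$ and $\xi''=\pm e_1$. For one of the two signs this choice is admissible, with $\lambda=O(\mu+k^{-1/2})$. Then (22) and (18) give $\rho=O(\gamma+\kappa)$. So $\alpha+\beta+\gamma\asymp\kappa+\rho$, and Theorem 1.1 completes the proof. □

**EXAMPLE 3.2** (Pareto tail with shape and scale parameter). Fix $a>0$, and suppose that $P_\vartheta([y,\infty))=(1+\vartheta_2)y^{-a-\vartheta_1}$ for $y\ge y_0$. Let $D=[t_n,\infty)$, with $\ell=\log t_n\to\infty$ and $k=nt_n^{-a}\to\infty$. With $Z=a\log(Y_1/t_n)$ we find $u_1=(Z-1)/(a\ell)$ and $u_2=0$. Thus $\sigma=\rho=1/(a\ell)$.

For the local alternatives,
$$p_\xi/p_0=(1+\xi_2k^{-1/2})\exp(\xi_1k^{-1/2}),$$
and $dQ_\xi/dQ_0$ is given by (20) with $\delta'=-\xi_1/(a\ell k^{1/2})$. Hence $\mu=O(k^{-1/2})$ and $\nu=O(\sigma k^{-1/2})$. Corollary 3.1 yields
$$\Delta\asymp1/\ell .$$
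With the scale known, the same corollary gives the smaller order $\ell^{-2}+\ell^{-1}k^{-1/2}$. In both models all $c_i$ vanish and $\tau(n)$ is the central sequence, so the LAN expansion does not detect this difference.
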